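\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}{Definition}[section]

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\freq}{freq}

\begin{document}

\title{Frequent Irreducibles in Finite Lattices and a Dichotomy for Dualization over Block Contexts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Testing duality of two antichains is coNP-complete in lattices given by formal contexts. In Boolean lattices it takes quasi-polynomial time, because a dual pair has a frequent variable. We prove that in every finite lattice a dual pair of nonempty antichains has an irreducible element of inverse polylogarithmic frequency. We use this to decide duality in quasi-polynomial time whenever neither the context nor its transpose contains a certain obstruction of polylogarithmic order. It follows that dualization in an arbitrary lattice is quasi-polynomial in the size of the input, the output and the two bases of proper premises, one on objects and one on attributes. We also obtain a dichotomy. Fix $d\geq 2$, group objects and attributes into blocks of size at most $d$, and require the graph of blocks that share an empty cell to lie in a given subgraph-closed class. Then duality is decidable in quasi-polynomial time if the class omits the 1-subdivision of some complete bipartite graph, and is coNP-complete otherwise.
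\end{abstract}

\section{Introduction}

To dualize a monotone Boolean function on a finite lattice is to compute its maximal 0 values from its minimal 1 values. Fredman and Khachiyan~\cite{fk} did this in output quasi-polynomial time for Boolean lattices. Babin and Kuznetsov~\cite{bk} considered lattices given by their irreducible elements, i.e., by formal contexts. They showed that the problem is then equivalent to enumerating minimal hypotheses in learning from positive and negative examples, and that its decision version is coNP-complete. They also gave a subexponential algorithm for distributive lattices and asked about other classes.

This raises the general question of what makes a lattice hard to dualize over. One may expect the answer to be a lack of frequent elements. The first algorithm of~\cite{fk} rests on a variable of frequency $\Omega(1/\log N)$, where $N$ is the number of minimal 1 values and maximal 0 values. For distributive lattices the bound of~\cite{bk} already deteriorates with the number of elements comparable to a given irreducible.

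We show that frequent elements always exist. In every finite lattice a dual pair of nonempty antichains has an irreducible of frequency $\Omega(1/\log^3N)$ (Theorem~\ref{thm:freq}). The difficulty lies in removing the frequent irreducibles without losing all solutions. We prove that they can be removed unless many of them share one long irredundant join cover, or dually a meet cover, and have exponentially many premises. Excluding this obstruction gives a quasi-polynomial algorithm (Theorem~\ref{thm:main}).

The theorem has three main consequences. First, every lattice can be dualized in time quasi-polynomial in the input, the output and the bases of proper premises of the context and its transpose. One of these bases is not enough unless NP has quasi-polynomial algorithms. Second, the size of the bases does not matter if the two dependency relations they define omit a fixed complete bipartite graph. Third, we classify all subgraph-closed restrictions on contexts divided into blocks, a format that includes both ordinary contexts and products of explicitly given lattices (Theorem~\ref{thm:dich}). The only source of coNP-hardness is the family of subdivided complete bipartite graphs. The hardness half of this classification needs blocks with two elements.

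Section~2 contains the definitions. In Section~3 we prove the frequency theorem, and in Section~4 we describe the algorithm. Section~5 treats proper premises and Section~6 the dichotomy.

\subsection{Related work}

Elbassioni gave quasi-polynomial algorithms for products of lattices of bounded width~\cite{el09} and for distributive lattices~\cite{el20}. The latter paper quotes the frequency bound of~\cite{bk} as the best one known and avoids it by additional decomposition rules. For lattices given by implication bases, Defrain and Nourine~\cite{dn} proved hardness with premises of size two and gave a quasi-polynomial algorithm for bounded independent-width. Nourine and Vilmin~\cite{nv} used bounds on the size of minimal generators to enumerate maximal consistent closed sets.

In~\cite{bk} duality for a lattice given by both a context and an implication base was reduced to recognizing implication bases. Babin~\cite{bab} has since proved the latter problem coNP-complete, so this reduction does not by itself give a fast algorithm.

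Boolean duality is now decidable in time $N^{O(\sqrt{\log N/\log\log N})}$~\cite{egr}, and it is not in P under the Exponential Time Hypothesis~\cite{kkw}. Thus polynomial time cannot be expected in our general theorem. Our exponents are much larger than those known for Boolean and distributive lattices.

We use several known ideas. The exponential potential in Section~3 comes from the multiplicative weights method~\cite{ahk}. Testing duality by guessing polylogarithmically many bits appears in~\cite{egm}. Our use of sets that meet a solution in few elements is related to the halving argument of Boros and Makino~\cite{bm}. The reduction in Section~6 is a sparse variant of that in~\cite{bk}; like the one in~\cite{bab}, it repeats the consistency test for each clause. The form of the dichotomy follows the study of structural restrictions in constraint satisfaction~\cite{gr}.

\section{Preliminaries}

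Let $\cL$ be the concept lattice of a finite context $(G,M,I)$~\cite{gw}, with least element $0$ and greatest element $1$. We identify each object and each attribute with its concept, so that $gIm$ iff $g\leq m$. Every element of $\cL$ is the join of the objects below it and the meet of the attributes above it. Order, joins and meets are computable in polynomial time. Every finite lattice arises in this way, with its join-irreducibles as objects and its meet-irreducibles as attributes. The transposed context gives the reversed order. The \emph{dual} of a statement is obtained by this transposition, which also interchanges the families $\cA$ and $\cB$ below.

We consider families $\cA,\cB$ of elements of $\cL$ such that
\begin{equation}
A\not\leq B\quad\text{for all } A\in\cA,\ B\in\cB. \tag{$*$}
\end{equation}

\begin{defn}
A \emph{witness} is an element of $\cL$ that is above no member of $\cA$ and below no member of $\cB$. The families are \emph{dual} if there is no witness.
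\end{defn}

\noindent{\bf Problem:} Duality over a concept lattice\\
\emph{INPUT:} A context $(G,M,I)$ and antichains $\cA,\cB\subseteq\cL$ satisfying $(*)$.\\
\emph{QUESTION:} Are $\cA$ and $\cB$ dual?
\medskip

Our algorithms return a witness when there is one, so they also solve the dualization problem. Start with $\cB=\emptyset$. As long as there is a witness, extend it greedily to a maximal element above no member of $\cA$ and add this element to $\cB$. When $\cA$ consists of objects, regarded as negative examples, this enumerates the minimal hypotheses~\cite{bk}.

\begin{defn}
An object $g$ \emph{hits} $B\in\cB$ if $g\not\leq B$. An attribute $m$ \emph{hits} $A\in\cA$ if $A\not\leq m$. For a nonempty subfamily $\cC$ of $\cB$ (of $\cA$), the \emph{frequency} $\freq_\cC(g)$ (respectively $\freq_\cC(m)$) is the fraction of members of $\cC$ that are hit.
\end{defn}

A set of objects hits a member if one of its elements does, and it hits a family if it hits every member. So a set of objects hits $\cB$ iff its join is below no member of $\cB$. The same terms are used for attributes.

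\begin{defn}
A \emph{minimal premise} of an object $c$ is an inclusion-minimal set $S\subseteq G$ with $c\leq\bigvee S$. A set of objects is \emph{independent} if none of them is below the join of the others. For attributes both notions are defined dually.
\end{defn}

The minimal premises other than $\{c\}$ form the base of proper premises~\cite{gw}, also called the canonical direct base~\cite{bmo}. The minimal premises of $c$ are the minimal transversals of the sets $\{g\mid g\not\leq m\}$, where $m\in M$ and $c\not\leq m$. By~\cite{fk}, one can list $k$ minimal transversals of a hypergraph of size $h$, or all of them if there are fewer, in time $(h+k)^{O(\log(h+k))}$.

\section{Frequent irreducibles}

In this section $\cA$ and $\cB$ satisfy $(*)$ but need not be antichains, and they may contain repetitions. Let $\ell$ be any integer with $|\cA|+|\cB|\leq 2^{\ell-1}$. Suppose that nonempty subfamilies $\cA_0\subseteq\cA$ and $\cB_0\subseteq\cB$ satisfy
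\begin{equation}\label{eq:rare}
\freq_{\cB_0}(g)<\frac1{6\ell}\quad\text{for all } g\in G,\qquad
\freq_{\cA_0}(m)<\frac1{20\ell^3}\quad\text{for all } m\in M.
\end{equation}
We construct a witness as a join of small pieces of members of $\cA_0$. The pieces must hit all of $\cB$, while for each member of $\cA$ some attribute that hits it must stay above all pieces. We take these attributes from above a subfamily of $\cB$ that is as hard to hit as possible.

Put $\rho=1/(6\ell)$. For $A\in\cA_0$ and nonempty $\cC\subseteq\cB$, the procedure $\mathrm{Greedy}(A,\cC)$ repeatedly selects an object $g\leq A$ that hits the largest number of members of $\cC$ not hit so far. It stops when at least $\rho|\cC|$ members are hit. By $(*)$, every member of $\cB$ is hit by an object below $A$. Hence the number $s(A,\cC)$ of selected objects is between $1$ and $|\cC|$.

\begin{defn}
For $0\leq i\leq\ell-1$, a nonempty family $\cC\subseteq\cB$ is \emph{$i$-hard} if $s(A,\cC)>2^i$ for at least $(1-i/\ell)|\cA_0|$ members $A$ of $\cA_0$.
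\end{defn}

By \eqref{eq:rare} the family $\cB_0$ is $0$-hard. No family is $(\ell-1)$-hard, since $s(A,\cC)\leq 2^{\ell-1}$.

\begin{lem}\label{lem:phase}
Assume \eqref{eq:rare}. Given an $i$-hard family $\cR$, one can find in polynomial time either a witness or an $(i+1)$-hard family.
\end{lem}

\begin{proof}
For every $A'\in\cA$ and $B\in\cR$ use $(*)$ to fix an attribute $m(A',B)\geq B$ that hits $A'$. For $X\in\cL$ put
$$d_X(A')=\frac{|\{B\in\cR\mid X\not\leq m(A',B)\}|}{|\cR|},\qquad
\Phi(X)=\sum_{A'\in\cA}2^{2\ell\, d_X(A')}.$$
Then $d_{X\vee Y}\leq d_X+d_Y$, and $d_X(A')<1$ implies $A'\not\leq X$.

We start with $X=0$, for which $\Phi(X)=|\cA|$, and enlarge $X$ as long as $\cC=\{B\in\cB\mid X\leq B\}$ is nonempty. If $\cC$ is $(i+1)$-hard, we return it. Otherwise more than $|\cA_0|/\ell$ members $A\in\cA_0$ satisfy both
$$s(A,\cR)>2^i\quad\text{and}\quad s(A,\cC)\leq 2^{i+1}.$$
Call them \emph{good}. For good $A$ let $Y_A\leq A$ be the join of the objects selected by $\mathrm{Greedy}(A,\cC)$.

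The first $2^i$ objects of $\mathrm{Greedy}(A,\cR)$ hit fewer than $\rho|\cR|$ members of $\cR$. The gains of successive greedy steps do not increase, so any object below $A$ hits fewer than $\rho|\cR|/2^i$ further members. Consequently any $2^{i+1}$ objects below $A$ hit fewer than $3\rho|\cR|$ members of $\cR$. As $Y_A\not\leq m(A',B)$ implies $Y_A\not\leq B$, we obtain
$$2\ell\, d_{Y_A}(A')\leq 6\ell\rho=1\quad\text{for all } A'\in\cA.$$

Fix $A'$. The average of $d_A(A')$ over $A\in\cA_0$ equals the average of $\freq_{\cA_0}(m(A',B))$ over $B\in\cR$, which is less than $1/(20\ell^3)$. Since $d_{Y_A}\leq d_A$, the average of $d_{Y_A}(A')$ over good $A$ is at most $1/(20\ell^2)$. Using $2^u\leq 1+u$ for $0\leq u\leq 1$, we conclude that some good $A$ satisfies
$$\Phi(X\vee Y_A)\leq\Bigl(1+\frac1{10\ell}\Bigr)\Phi(X).$$
We replace $X$ by $X\vee Y_A$.

Each step removes at least a fraction $\rho$ of $\cC$. So $\cC$ is empty after at most $\ell/\rho=6\ell^2$ steps. At that moment $\Phi(X)\leq 2^{\ell-1}e^{0.6\ell}<2^{2\ell}$. Therefore $d_X(A')<1$ for every $A'\in\cA$, and $X$ is a witness.
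\end{proof}

\begin{thm}[Frequency theorem]\label{thm:freq}
If nonempty subfamilies $\cA_0,\cB_0$ satisfy \eqref{eq:rare}, then a witness exists and can be found from them in polynomial time. In particular, if nonempty families $\cA,\cB$ are dual in a finite lattice, then some join-irreducible has frequency at least $1/(6\ell)$ in $\cB$, or some meet-irreducible has frequency at least $1/(20\ell^3)$ in $\cA$.
\end{thm}

\begin{proof}
Apply Lemma~\ref{lem:phase} repeatedly, starting with $\cB_0$. Since no family is $(\ell-1)$-hard, one of the first $\ell-1$ applications returns a witness.
\end{proof}

In the lattice of downsets of a poset, this gives a point that is missing from a fraction $1/(6\ell)$ of $\cB$ or belongs to a fraction $1/(20\ell^3)$ of $\cA$. Unlike the bound of~\cite{bk}, it does not depend on the poset.

\begin{cor}\label{cor:short}
If no set of at most $6\ell^2$ objects hits $\cB$ and no set of at most $20\ell^4$ attributes hits $\cA$, then a witness exists and can be found in polynomial time.
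\end{cor}

\begin{proof}
Start with $\cB$. While some object has frequency at least $1/(6\ell)$ in the remaining family, delete the members it hits. After $6\ell^2$ such steps at most $e^{-\ell}|\cB|<1$ members would remain. So the process stops at a nonempty family $\cB_0$. The threshold $1/(20\ell^3)$ gives $\cA_0$ in the same way, and \eqref{eq:rare} holds.
\end{proof}

Thus every monotone Boolean function on a finite lattice has a 1 value that is a join of $O(\ell^2)$ join-irreducibles, or a 0 value that is a meet of $O(\ell^4)$ meet-irreducibles.

\section{Dualization over lattices without obstructions}

From now on $N=|G|+|M|+|\cA|+|\cB|$, and
$$\ell=\lceil\log_2N\rceil+1,\qquad \eps=\frac1{80\ell^4},\qquad r=160\ell^6.$$

\begin{defn}\label{def:obs}
An \emph{$(n,r)$-obstruction} consists of $n$ objects $c_1,\ldots,c_n$, an element $T\in\cL$, and sets $Z_1,\ldots,Z_n$ of at most $r$ objects each, with joins $X_i=\bigvee Z_i$, such that
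\begin{itemize}
\item[O1] $c_s\leq T\vee X_1\vee\ldots\vee X_n$ for all $s$;
\item[O2] $c_s\not\leq T\vee\bigvee_{j\neq i}X_j$ for all $s$ and $i$;
\item[O3] the objects $c_1,\ldots,c_n$ are independent;
\item[O4] each $c_s$ has more than $2^n$ minimal premises.
\end{itemize}
\end{defn}

Throughout this section $n\geq\ell$, and neither the context nor its transpose has an $(n,r)$-obstruction. We show that if a witness exists, then some witness can be computed from a short \emph{advice} string. The advice consists of control bits and \emph{names} of objects, attributes and members of $\cA\cup\cB$. A name takes $\ell$ bits.

A \emph{state} consists of elements $U,V\in\cL$ and sets $Z\subseteq G$, $W\subseteq M$ such that
$$X^-=U\vee\bigvee Z\ \leq\ X^+=V\wedge\bigwedge W,$$
$X^-$ is below no member of $\cB$, and $X^+$ is above no member of $\cA$. Every element between $X^-$ and $X^+$ is then a witness. The algorithm knows only $U$ and $V$. The sets $Z$ and $W$ serve to define the advice. We get a new state if we replace $U$ by $U\vee Y$ with $Y\leq X^+$, or $V$ by $V\wedge Y$ with $Y\geq X^-$.

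Call $B\in\cB$ \emph{live} if $U\leq B$, and $A\in\cA$ \emph{live} if $A\leq V$. For live $B$ let $Z_B$ be the set of objects of $Z$ that hit $B$, and put
$$\cB^*=\{B\in\cB\mid B\text{ is live and }|Z_B|\leq\ell\}.$$
The family $\cA^*$ is defined dually, using $W$.

\begin{lem}\label{lem:halve}
If $\cB^*=\emptyset$, then $Z$ can be replaced by a subset of size at most $|Z|/2$.
\end{lem}

\begin{proof}
Color $Z$ at random with two colors. For live $B$, the set $Z_B$ is monochromatic with probability at most $2^{-\ell}$. So in some coloring both color classes hit all live members. Keep the smaller class.
\end{proof}

The next lemma either reduces $\cB^*$ or removes all objects that are frequent in it.

\begin{lem}\label{lem:sep}
Let $\cB^*\neq\emptyset$. From $U$, $V$ and advice of $O(n\ell^6)$ names one can compute, in time $2^{O(n^2)}$, an element $Y$ with one of the following properties:
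\begin{itemize}
\item[(i)] $Y\leq X^+$, and $Y\not\leq B$ for at least $\eps|\cB^*|/2$ members $B\in\cB^*$;
\item[(ii)] $Y\geq X^-$, and every object $g\leq V\wedge Y$ has $\freq_{\cB^*}(g)<2\eps$.
\end{itemize}
\end{lem}

\begin{proof}
\emph{Step 1: finding the frequent objects.}
Draw $16\ell/\eps$ members of $\cB^*$ independently and uniformly. Let $K$ be the set of objects $g\leq V$ that hit at least $24\ell$ of them. By the Chernoff bounds, an object $g\leq V$ of frequency at least $2\eps$ is outside $K$ with probability at most $e^{-\ell}$. An object of frequency less than $\eps$ is in $K$ with probability at most $e^{-\ell}$. Hence for some sample, which we name in the advice,
$$\{g\leq V\mid\freq_{\cB^*}(g)\geq2\eps\}\subseteq K\subseteq\{g\leq V\mid\freq_{\cB^*}(g)\geq\eps\}.$$
For (ii) it suffices to find $Y\geq X^-$ that is above no object of $K$. If $K=\emptyset$, take $Y=1$.

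If some $c\in K$ is below $X^+$, then $Y=c$ satisfies (i). If some set of at most $nr$ objects of $Z$ hits at least $\eps|\cB^*|/2$ members of $\cB^*$, then its join satisfies (i). In both cases the advice names the objects. Assume that neither case occurs. In particular, $\bigwedge W$ is above no object of $K$.

By the result of~\cite{fk} quoted in Section~2, in time $2^{O(n^2)}$ we can compute the set $K_0$ of objects of $K$ with at most $2^n$ minimal premises, together with these premises. Put $K_1=K\setminus K_0$.

\emph{Step 2: objects with many premises.}
We choose in turn families $\cC_1,\ldots,\cC_n\subseteq\cB^*$, of at most $2\ell/\eps$ members each, such that
\begin{itemize}
\item every $c\in K$ hits a member of every $\cC_i$;
\item the sets $Z_i=\bigcup_{B\in\cC_i}Z_B$ are pairwise disjoint.
\end{itemize}
Note that $|Z_i|\leq 2\ell^2/\eps=r$. To choose $\cC_i$, discard the members of $\cB^*$ hit by $Z_1\cup\ldots\cup Z_{i-1}$. There are fewer than $\eps|\cB^*|/2$ of them, so every $c\in K$ hits at least a fraction $\eps/2$ of the rest. A random sample of $2\ell/\eps$ of the remaining members is missed by a given $c$ with probability at most $e^{-\ell}$. So some sample is a suitable $\cC_i$. The advice names all $\cC_i$ and $Z_i$.

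Let $T$ be the meet of all members of $\cC_1\cup\ldots\cup\cC_n$, and put
$$X_i=\bigvee Z_i,\qquad Y_1=T\vee X_1\vee\ldots\vee X_n.$$
The element $T$ is above $U$ and above every object of $Z$ outside the sets $Z_i$. Hence $Y_1\geq X^-$. Since the $Z_i$ are disjoint, every member of $\cC_i$ is above $T\vee\bigvee_{j\neq i}X_j$. Hence every $c\in K$ satisfies O2.

Let $W_1\subseteq W$ be inclusion-minimal such that $Y_1\wedge\bigwedge W_1$ is above no object of $K_1$. By minimality, for each $m\in W_1$ there is $c_m\in K_1$ with $c_m\leq Y_1$ that is below all attributes of $W_1$ except $m$. The objects $c_m$ are independent. If $|W_1|\geq n$, any $n$ of them give an $(n,r)$-obstruction. Thus $|W_1|<n$, and the advice names $W_1$.

\emph{Step 3: objects with few premises.}
Let $D=Z\cup\{g\in G\mid g\leq U\}$, so that $\bigvee D=X^-$. We maintain a set $Q$ with $D\subseteq Q\subseteq G$, initially $Q=G$. Let $\cS$ be the set of pairs $(c,S)$, where $c\in K_0$ and $S\subseteq Q$ is a minimal premise of $c$. Two operations preserve $D\subseteq Q$:
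\begin{itemize}
\item[(a)] remove from $Q$ one object that is not in $D$;
\item[(b)] for some $B\in\cB^*$, remove from $Q$ all objects outside $Z_B$ that hit $B$.
\end{itemize}
Each is described by at most $\ell+1$ names. Put $\gamma=\eps/(4\ell)$. While $\cS\neq\emptyset$ and some operation destroys at least $\gamma|\cS|$ pairs, perform it. Initially $|\cS|<2^{n+\ell}$, so there are at most $(n+\ell)/\gamma=O(n\ell^5)$ operations.

If $\cS$ becomes empty, then $\bigvee Q$ is above $X^-$ and above no object of $K_0$. In this case $Y=(\bigvee Q)\wedge Y_1\wedge\bigwedge W_1$ satisfies (ii).

Otherwise let $P$ be the set of objects that belong to $S$ for at least $\gamma|\cS|$ pairs $(c,S)\in\cS$. Since (a) cannot be performed, $P\subseteq D$, and so $Y=\bigvee P\leq X^+$. For $B\in\cB^*$ let $\pi_B$ be the fraction of pairs $(c,S)\in\cS$ in which $c$ hits $B$. The average of $\pi_B$ is at least $\eps$. Hence $\pi_B\geq\eps/2$ for at least $\eps|\cB^*|/2$ members $B$. Fix one of them. Whenever $c$ hits $B$, so does some object of $S$. Since (b) cannot be performed, $S$ meets $Z_B$ for more than a fraction $\eps/2-\gamma\geq\gamma\ell$ of the pairs. As $|Z_B|\leq\ell$, some object of $Z_B$ belongs to $P$. Thus $Y\not\leq B$, and (i) holds.
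\end{proof}

\subsection{Algorithm}

Algorithm~\ref{alg} alternates Lemma~\ref{lem:sep} with its dual until Corollary~\ref{cor:short} applies in the interval $[U,V]$. The advice supplies the outcome of every test that involves $Z$ or $W$. Line~3 changes only these two sets and needs no computation.

\begin{algorithm}
\caption{FindWitness$(\cA,\cB)$, run with advice}
\label{alg}
\begin{algorithmic}[1]
\STATE $U\Leftarrow 0$, $V\Leftarrow 1$
\LOOP
\STATE halve $Z$ until $Z=\emptyset$ or $\cB^*\neq\emptyset$; halve $W$ until $W=\emptyset$ or $\cA^*\neq\emptyset$
\STATE if $Z=\emptyset$, return $U$; if $W=\emptyset$, return $V$
\STATE compute $Y$ by Lemma~\ref{lem:sep}
\STATE in case (i), set $U\Leftarrow U\vee Y$ and start a new round
\STATE $V\Leftarrow V\wedge Y$; if now $\cA^*=\emptyset$, start a new round
\STATE compute $Y$ by the dual of Lemma~\ref{lem:sep}
\STATE in case (i), set $V\Leftarrow V\wedge Y$ and start a new round
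\STATE $U\Leftarrow U\vee Y$; if this removes at least half of $\cB^*$, start a new round
\STATE return the witness given by Corollary~\ref{cor:short} in the interval $[U,V]$
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{thm}[Time complexity of duality testing]\label{thm:main}
Let $n\geq\ell$ be given, and suppose that neither the context nor its transpose has an $(n,160\ell^6)$-obstruction. Then one can decide duality, and find a witness if there is one, in deterministic time $2^{O(n^2+n\log^{13}N)}$.
\end{thm}

\begin{proof}
Suppose that $X$ is a witness. The initial state has $U=0$ and $V=1$, with $Z$ the objects below $X$ and $W$ the attributes above $X$. By Lemmas~\ref{lem:halve} and~\ref{lem:sep} and their duals, with suitable advice every line leads from a state to a state. In particular, line~4 returns a witness.

Suppose that line~11 is reached. Then $\cA^*$ and $\cB^*$ are nonempty. Every object $g\leq V$ had frequency less than $2\eps$ in $\cB^*$ after line~7, so it now has frequency less than $4\eps=1/(20\ell^4)$. The family $\cA^*$ has not changed since line~7, so every attribute $m\geq U$ has frequency less than $2\eps$ in it. Consequently no $6\ell^2$ objects below $V$ hit all live members of $\cB$, and no $20\ell^4$ attributes above $U$ hit all live members of $\cA$.

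The interval $[U,V]$ is the concept lattice of the subcontext on these objects and attributes, where $g$ and $m$ represent $g\vee U$ and $m\wedge V$. Replace each live $A$ by $A\vee U$ and each live $B$ by $B\wedge V$. This preserves $(*)$ and the hitting relation. Corollary~\ref{cor:short} therefore gives a witness in $[U,V]$ for the live members. It is a witness for $\cA$ and $\cB$, because no element of $[U,V]$ is above a non-live $A$ or below a non-live $B$.

Every round except the last removes at least a fraction $\eps/2$ of $\cB^*$ or of $\cA^*$. While $Z$ is fixed, $\cB^*$ cannot grow, so it suffers at most $2\ell/\eps$ such reductions. The set $Z$ takes at most $\ell$ nonempty values. The same holds for $\cA^*$ and $W$. Hence there are $O(\ell^2/\eps)=O(\ell^6)$ rounds, and the advice has $O(n\ell^{13})$ bits.

We run the algorithm on every string of this length for $2^{O(n^2)}$ steps and check whether its output is a witness. If no run succeeds, $\cA$ and $\cB$ are dual.
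\end{proof}

\section{Dualization and proper premises}

Condition O4 alone gives a bound that is valid for all lattices.

\begin{cor}\label{cor:prem}
If every object and every attribute has at most $R$ minimal premises, then duality can be decided in time $2^{O(\log^{14}(N+R))}$.
\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:main} with $n=\max(\ell,\lceil\log_2R\rceil)$.
\end{proof}

Thus dualization is output quasi-polynomial when the context is accompanied by its two bases of proper premises. Section~6 shows that duality remains coNP-complete if only one of them is supplied.

Say that an object $c$ \emph{depends} on an object $g$ if $g$ belongs to a minimal premise of $c$ with at least two elements. Dependency of attributes is defined dually. In a distributive lattice given by its irreducibles both relations are empty. The next result allows exponentially many premises.

\begin{cor}\label{cor:dep}
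Fix $p\geq 1$. Suppose that there are no $p$ objects that all depend on the same $p$ objects, and likewise for attributes. Then duality can be decided in quasi-polynomial time.
\end{cor}

\begin{proof}
Let $n=p(pr)^p$, and suppose that there is an $(n,r)$-obstruction. By O1, each $c_s$ has a minimal premise inside $\{g\mid g\leq T\}\cup Z_1\cup\ldots\cup Z_n$. By O2, for every $i$ this premise contains an object $y_{s,i}\in Z_i$ that lies in no other $Z_j$. So $c_s$ depends on every $y_{s,i}$.

Fix $pr$ values of $s$. For each $i$, some $p$ of them have the same $y_{s,i}$. There are at most $(pr)^p$ such $p$-sets, so one of them occurs for $p$ values of $i$. This contradicts the hypothesis. The transposed context is treated in the same way, and Theorem~\ref{thm:main} applies.
\end{proof}

Corollary~\ref{cor:prem} also covers modular lattices given by their irreducibles, a case asked about in~\cite{bk}. It suffices to bound the size of minimal premises by $\ell$; for atomistic modular lattices see~\cite{nv}. Let $\{g_1,\ldots,g_k\}$ be a minimal premise of a join-irreducible $c$. For nonempty $J\subseteq\{1,\ldots,k\}$ put $X=\bigvee_{j\in J}g_j$ and $Y=\bigvee_{j\notin J}g_j$. By modularity, $c\vee Y=(X\wedge(c\vee Y))\vee Y$. This element is join-irreducible in the interval $[Y,c\vee Y]\cong[c\wedge Y,c]$. Hence some object $h_J\leq X$ satisfies $h_J\vee Y=c\vee Y$. Then $h_J\leq\bigvee_{j\neq i}g_j$ iff $i\notin J$. So the objects $h_J$ are distinct, and $2^k-1\leq|G|$. The same argument applies to attributes, and we may take $R=N^\ell$.

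\section{Dualization over block contexts}

\begin{defn}
A \emph{$d$-block context} is a context whose objects and attributes are each partitioned into blocks, such that no block has an independent subset of size $d+1$. Its \emph{block graph} has the blocks as vertices. An object block is adjacent to an attribute block if they contain $g$ and $m$, respectively, with $g\not\leq m$.
\end{defn}

Any partition into blocks of size at most $d$ qualifies. With one-element blocks, the block graph is the graph of empty cells of the cross-table. A product of explicitly given lattices $\cL_i$ has a context with one object block and one attribute block for each factor~\cite{bk}. Its block graph is a matching, and one can take $d\leq\max_i\log_2|\cL_i|$.

For a class $\cG$ of graphs we consider the following problem, in which the restrictions on the input are a promise.
\medskip

\noindent{\bf Problem:} Duality over block contexts, $\mathrm{DBC}(\cG,d)$\\
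\emph{INPUT:} A $d$-block context with block graph in $\cG$, and antichains $\cA,\cB$ satisfying $(*)$.\\
\emph{QUESTION:} Are $\cA$ and $\cB$ dual?
\medskip

Let $K'_{p,q}$ be the complete bipartite graph $K_{p,q}$ with every edge subdivided once.

\begin{lem}\label{lem:extract}
Let $p,d\geq1$, $\sigma=2p^2r$ and $n\geq\sigma d+2\sigma^{2p}p^2(p+1)d$. If a $d$-block context has an $(n,r)$-obstruction, then its block graph contains $K'_{p,p}$ as a subgraph.
\end{lem}

\begin{proof}
By O2, for all $s$ and $i$ there is an attribute $m_{s,i}\geq T\vee\bigvee_{j\neq i}X_j$ with $c_s\not\leq m_{s,i}$. By O1, some $y_{s,i}\in Z_i$ satisfies $y_{s,i}\not\leq m_{s,i}$. So the block of $m_{s,i}$ is adjacent to the blocks of $c_s$ and $y_{s,i}$.

We have $y_{t,j}\leq m_{s,i}$ whenever $j\neq i$. Hence objects $y_{s,i}$ with pairwise distinct indices $i$ are independent, and so are attributes $m_{s,i}$ with pairwise distinct indices $i$. Thus each block contains such elements for at most $d$ values of $i$. By O3, each block contains at most $d$ of the objects $c_s$.

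Choose a set $\Sigma$ of $\sigma$ indices $s$ for which the $c_s$ lie in distinct blocks. For each $i$, at least $2p^2$ indices $s\in\Sigma$ have the same object $y_{s,i}$, which we call $y_i$. Among them we can select a set $\Sigma_i$ of one of two kinds:
\begin{itemize}
\item $|\Sigma_i|=p$, and the attributes $m_{s,i}$, $s\in\Sigma_i$, lie in distinct blocks;
\item $|\Sigma_i|=2p$, and these attributes lie in one block.
\end{itemize}
Discard the at most $\sigma d$ indices $i$ for which $y_i$ shares a block with some $c_s$, $s\in\Sigma$. There are at most $2\sigma^{2p}$ possible sets $\Sigma_i$. So at least $p^2(p+1)d$ of the remaining indices have the same set $\Sigma_i=\Sigma_0$.

Each of these indices uses at most $p+1$ blocks, those of $y_i$ and of $m_{s,i}$ for $s\in\Sigma_0$. Each block is used by at most $d$ indices. We can therefore choose greedily $p^2$ indices that use pairwise disjoint sets of blocks. If $|\Sigma_0|=p$, any $p$ of them give a copy of $K'_{p,p}$, in which the blocks of the $m_{s,i}$ are the subdividing vertices. If $|\Sigma_0|=2p$, the blocks of the $c_s$ and of the $m_{s,i}$ form $K_{2p,p^2}$, which contains $K'_{p,p}$.
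\end{proof}

\begin{lem}\label{lem:hard}
Duality is coNP-hard for contexts with blocks of size at most two whose block graph is of the form $K'_{k,v}$.
\end{lem}

\begin{proof}
Let $C_1\wedge\ldots\wedge C_k$ be a CNF in variables $x_1,\ldots,x_v$, where $k,v\geq1$ and no clause contains a complementary pair of literals. The objects are $c_1,\ldots,c_k$ and the $2v$ literals. There are two kinds of attributes:
\begin{itemize}
\item $u_{s,i}$, for all $s$ and $i$, possessed by all objects except $c_s$, $x_i$ and $\neg x_i$;
\item $w_{s,\lambda}$, for every literal $\lambda\in C_s$, possessed by all objects except $c_s$ and $\lambda$.
\end{itemize}
The object blocks are $\{c_s\}$ and $\{x_i,\neg x_i\}$. For all $s$ and $i$ there is an attribute block consisting of $u_{s,i}$ and, if $C_s$ contains a literal $\lambda$ of $x_i$, of $w_{s,\lambda}$. The block graph is $K'_{k,v}$.

Put $\cA=\{c_1,\ldots,c_k\}$ and $\cB=\{B_1,\ldots,B_v\}$, where $B_i=\bigwedge_su_{s,i}$. The objects not below $B_i$ are exactly $c_1,\ldots,c_k,x_i,\neg x_i$. The objects of $\cA$ are independent, because $u_{s,1}$ is above all of them except $c_s$. So $\cA$ and $\cB$ are antichains satisfying $(*)$.

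For $X\in\cL$ let $E$ be the set of objects not below $X$. Then $X$ is a witness iff $E$ contains every $c_s$ and no complementary pair of literals. If $X$ is a witness, no $u_{s,i}$ is above $X$. Hence for each $s$ some $w_{s,\lambda}$ is above $X$, and $\lambda\in E$. The literals in $E$ are thus consistent and satisfy every clause. Conversely, given a satisfying assignment, choose a true literal $\lambda_s$ in each $C_s$. Then $\bigwedge_sw_{s,\lambda_s}$ is a witness. So $\cA$ and $\cB$ are dual iff the CNF is unsatisfiable.
\end{proof}

In this context each attribute is missing from at most three objects. Its minimal premises therefore have size at most three and can be listed in polynomial time. This is why Corollary~\ref{cor:prem} needs its hypothesis on both sides.

\begin{thm}[Dichotomy]\label{thm:dich}
Let $\cG$ be a class of graphs closed under taking subgraphs.
\begin{enumerate}
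\item If $K'_{p,p}\notin\cG$ for some $p$, then for every $d\geq1$ the problem $\mathrm{DBC}(\cG,d)$ can be solved in time $2^{(d\log N)^{O(1)}}$, where the constant depends only on $p$.
\item Otherwise $\mathrm{DBC}(\cG,d)$ is coNP-complete for every $d\geq2$, even if all blocks have at most two elements.
\end{enumerate}
\end{thm}

\begin{proof}
In the first case take the least $n$ allowed by Lemma~\ref{lem:extract}. Then $n\geq\ell$ and $n=O(d\ell^{12p})$. Transposing the context does not change the block graph, so neither the context nor its transpose has an $(n,r)$-obstruction. Theorem~\ref{thm:main} gives the bound.

In the second case $\cG$ contains every $K'_{k,v}$, and Lemma~\ref{lem:hard} gives hardness. The problem is in coNP because a witness can be checked in polynomial time.
\end{proof}

The first case includes graphs of bounded degree, all proper minor-closed classes, all nowhere dense classes, and graphs without a cycle of length eight. It remains quasi-polynomial for polylogarithmic $d$, so it also includes products of explicitly given lattices of unbounded width.

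In Lemma~\ref{lem:hard} the family $\cA$ consists of objects. Hence the same dividing line applies to minimal hypotheses, with the blocks taken in the joint context of positive and negative examples. For fixed $d\geq 2$ they can be enumerated in output quasi-polynomial time in the first case. In the second case this is impossible unless NP has quasi-polynomial algorithms.

\section{Conclusion}

We have shown that the frequency phenomenon of Boolean duality holds, with an inverse polylogarithmic bound, in all finite lattices. It yields a quasi-polynomial duality test whenever obstructions of polylogarithmic order are absent from the context and its transpose. For subgraph-closed restrictions on $d$-block contexts with fixed $d\geq2$, this test covers every case that is not coNP-complete.

We have not determined the dividing line for one-element blocks. The first part of Theorem~\ref{thm:dich} applies to them, but the second does not. We also do not know whether the bases of proper premises in Corollary~\ref{cor:prem} can be replaced by smaller bases such as $D$-bases, or whether the frequency $\Omega(1/\log^3N)$ can be raised to $\Omega(1/\log N)$.

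\begin{thebibliography}{99}

\bibitem{ahk} S. Arora, E. Hazan, S. Kale. The multiplicative weights update method: a meta-algorithm and applications. \emph{Theory of Computing} 8 (2012), 121--164.

\bibitem{bab} M. Babin. Completeness of canonical closure representations is coNP-complete. arXiv:2607.18534, 2026.

\bibitem{bk} M. A. Babin, S. O. Kuznetsov. Dualization in lattices given by ordered sets of irreducibles. \emph{Theoretical Computer Science} 658 (2017), 316--326. arXiv:1504.01145.

\bibitem{bmo} K. Bertet, B. Monjardet. The multiple facets of the canonical direct unit implicational basis. \emph{Theoretical Computer Science} 411 (2010), 2155--2166.

\bibitem{bm} E. Boros, K. Makino. A fast and simple parallel algorithm for the monotone duality problem. In \emph{Proc. ICALP 2009}, 183--194.

\bibitem{dn} O. Defrain, L. Nourine. Dualization in lattices given by implicational bases. arXiv:1901.07503, 2019.

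\bibitem{egm} T. Eiter, G. Gottlob, K. Makino. New results on monotone dualization and generating hypergraph transversals. \emph{SIAM Journal on Computing} 32 (2003), 514--537.

\bibitem{el09} K. Elbassioni. Algorithms for dualization over products of partially ordered sets. \emph{SIAM Journal on Discrete Mathematics} 23 (2009), 487--510.

\bibitem{el20} K. Elbassioni. On dualization over distributive lattices. arXiv:2006.15337, 2020.

\bibitem{egr} K. Elbassioni, R. Gajjala, S. Ray. Monotone Boolean duality testing in $N^{O(\sqrt{\log N/\log\log N})}$ time. arXiv:2612.11633, 2026.

\bibitem{fk} M. L. Fredman, L. Khachiyan. On the complexity of dualization of monotone disjunctive normal forms. \emph{Journal of Algorithms} 21 (1996), 618--628.

\bibitem{gw} B. Ganter, R. Wille. \emph{Formal Concept Analysis: Mathematical Foundations}. Springer, 1999.

\bibitem{gr} M. Grohe. The complexity of homomorphism and constraint satisfaction problems seen from the other side. \emph{Journal of the ACM} 54 (2007), Article 1.

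\bibitem{kkw} Y. Kobayashi, K. Kurita, K. Wasa. An ETH-based quasipolynomial lower bound for Dualization. arXiv:2610.11473, 2026.

\bibitem{nv} L. Nourine, S. Vilmin. Enumerating maximal consistent closed sets in closure systems. arXiv:2102.04245, 2021.

\end{thebibliography}

\end{document}
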